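# THE OVERFITTING THRESHOLD OF UNIFORM MIXTURE PRIORS WITH TWO PARAMETERS PER STEP

Claude

*Autonomous unpublished manuscript*

How many jumps can a prior expect before the posterior finds some in data that have none? We answer this question for uniform mixture priors on step functions with a Poisson number of jumps, when the responses take finitely many values and each step carries a regular two-dimensional parameter. Let the true regression function be constant, and let the prior expect about $\beta n/\log^2 n$ jumps for $n$ observations. There is an explicit critical value $\beta_c$, equal to $\pi$ for a pair of fair coins with uniform step heights. For $\beta<\beta_c$, the posterior probability of any jump is asymptotic in probability to $4u\tan u\cdot\log\log n/\log n$, where $u=(\pi/2)\sqrt{\beta/\beta_c}$. For $\beta>\beta_c$, the posterior has $n^{1-\sqrt{\beta_c/\beta}+o(1)}$ jumps. The associated large deviations rate function has an essential singularity at zero, whose exponential order and constant we determine. The proofs reduce the problem to an exact solution of the Derrida–Retaux coalescence equation.

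## 1. Introduction.

### 1.1. *Priors that expect too many jumps.*

Coram and Lalley [6], following Diaconis and Freedman [9], proved consistency for a class of hierarchical priors on binary regression functions. Their main tool is the prior that scatters a Poisson number of split points, with mean $\alpha n$, uniformly among $n$ observations. When the regression function is a constant $p$, the predictive probability of the data under this prior is $\exp\{n\psi(\alpha)+o(n)\}$. By way of a process they call the *rechargeable Pólya urn*, they show that $\psi(\alpha)<-H(p)$, where $H$ is the Shannon entropy. Such a prior therefore predicts badly.

It need not follow that its posterior is wrong. The step functions without jumps have prior mass $e^{-\alpha n}$, so $\psi(\alpha)\ge -H(p)-\alpha$, and the data might reject every split point that the prior offers. We ask for the largest $\alpha$ at which they do.

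When each step has $d$ parameters, a step covering $\ell$ observations pays an Occam factor of order $\ell^{-d/2}$. For $d=2$ the sum of these factors diverges logarithmically, so that steps of all lengths compete on equal terms. We show that in this case the question has an exact answer.

### 1.2. *Two parameters per step.*

Let $\{p_\theta\}$ be probability distributions on a finite set, indexed by a compact set $\Theta\subset\mathbb R^2$, and let $g$ be a probability density on $\Theta$. The following assumption is in force throughout.

ASSUMPTION A. *The map $\theta\mapsto p_\theta$ is continuous and one-to-one, and is $C^3$ near an interior point $\theta_0$. The distribution $p=p_{\theta_0}$ is strictly positive, and the Fisher information $\mathcal I$ at $\theta_0$ is nonsingular. The density $g$ is bounded, and is positive and Lipschitz near $\theta_0$.*

Under the prior, a step function $f:[0,1]\to\Theta$ has $M$ split points, where $M$ is Poisson with mean $\alpha n$. The split points are independent and uniform, and the step heights are independent with density $g$. The covariates $X_1,\dots,X_n$ are independent and uniform, and the response $Y_i$ has conditional law $p_{f(X_i)}$. Write $Q(\cdot\mid\mathcal F_n)$ for the posterior and $P$ for the law of the data when $f\equiv\theta_0$. Define

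$$c=\frac{2\pi g(\theta_0)}{\sqrt{\det\mathcal I}},\qquad \beta_c=\frac{\pi^2}{2c}=\frac{\pi\sqrt{\det \mathcal I}}{4g(\theta_0)}.$$

THEOREM 1. *Under Assumption A, let $\alpha=\alpha_n$ satisfy $\alpha\log^2n\to\beta\in(0,\infty)$.*

(a) *If $\beta<\beta_c$ and $u=(\pi/2)\sqrt{\beta/\beta_c}$, then in $P$-probability*

$$\frac{\log n}{\log\log n}\,Q(M\ge1\mid\mathcal F_n)\longrightarrow 4u\tan u .$$

(b) *If $\beta>\beta_c$ and $\gamma=\gamma(\beta)=1-\sqrt{\beta_c/\beta}$, then for every $\varepsilon>0$, in $P$-probability*

$$Q(n^{\gamma-\varepsilon}\le M\le n^{\gamma+\varepsilon}\mid\mathcal F_n)\longrightarrow1 .$$

For fixed $\alpha$, define $\psi(\alpha)$ as in [6], Proposition 11. It is the limit under $P$ of $n^{-1}$ times the log predictive probability of a sample of Poisson-$n$ size.

THEOREM 2. *Under Assumption A, as $\alpha\downarrow0$,*

$$\psi(\alpha)=-H(p)-\alpha+\exp\Big\{-(1+o(1))\sqrt{\beta_c/\alpha}\Big\}.$$

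Both theorems also hold for the *urn version* of the model. There the observations come in sequence, the parameter is redrawn from $g$ between consecutive observations with probability $\alpha/(1+\alpha)$, and $M$ counts these recharges. The only change is that the term $-\alpha$ in Theorem 2 becomes $-\log(1+\alpha)$.

For two binary regression functions with common split points, uniform heights and true values $p_1,p_2$, with one response from each at every covariate,

$$\beta_c=\frac{\pi}{4\sqrt{p_1(1-p_1)p_2(1-p_2)}}.$$

Thus for two fair coins the threshold is $\pi n/\log^2 n$ expected jumps. For the rechargeable Pólya urn with three colors, $\beta_c=\pi/(8\sqrt{p_1p_2p_3})$.

### 1.3. *Relation to other work.*

The urn version is the change point prior of Yao [14]. It is a product partition model in the sense of Barry and Hartigan [2], who gave sufficient conditions for approximate recovery of the true partition, and it is the constant hazard model of online change point detection [1]. We know of no earlier determination of the critical constant, or of the asymptotics on either side of it, for these priors.

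The equation behind the constant comes from the theory of depinning. Derrida and Retaux [8] obtained it as a heuristic scaling limit of a recursion on a tree. They found its exponential solutions, and conjectured from them a singularity of the form in Theorem 2. Chen, Dagard, Derrida and Shi [5] studied further solutions. For the recursion, the exponent $1/2+o(1)$ was proved in [4], and Hu and Shi [12] found the exponents for heavy-tailed initial laws, where the critical point is zero, as it is here. Sharper asymptotics are known for special variants of the recursion [11, 15], and a different essential singularity was established for a copolymer model in [3].

The equation and its exponential solutions are taken from [8]. Our contribution is to show that they govern these posteriors, in which no tree is given and the weights of overlapping steps are dependent.

### 1.4. *Overfitting and coalescence.*

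The following description is heuristic. Relative to the truth, a step covering $\ell=e^a$ observations has weight about $ce^{b}/\ell$, where $2b$ is approximately chi-squared with two degrees of freedom. The factor $e^b$ cancels the density $e^{-b}$, and $d\ell/\ell=da$. The expected weight of a step is therefore $c\,da\,db$.

Large values of $b$ occur only if there are enough places to look for them. This imposes a linear constraint for each subset of the steps, and the total weight of the configurations that do occur becomes the volume of a polyhedral set. Splitting at the longest step shows that the generating function of these volumes satisfies the coalescence equation. Its solution blows up at the length $\exp\sqrt{\beta_c/\alpha}$, and the threshold is reached when this length equals $n$.

Section 2 computes the volumes and states two estimates showing that the constraints are the right ones. Their proofs are in the Appendices. Section 3 proves Theorems 1(b) and 2, and Section 4 proves Theorem 1(a). We do not treat $\beta=\beta_c$, nonconstant regression functions or dimensions other than two.

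## 2. Preliminaries.

### 2.1. *The partition function.*

Index the responses in increasing order of the covariates, and extend them to an i.i.d. sequence indexed by $\mathbb Z$. A *block* is a nonempty integer interval $I=(s,t]$. Put

$$R_\theta(I)=\prod_{i\in I}\frac{p_\theta(Y_i)}{p(Y_i)},\qquad L(I)=\int R_\theta(I)g(\theta)\,d\theta .$$

Let $\xi_j$ be independent standard exponentials, independent of the responses. Set $z_j=e^{\alpha\xi_j}-1$, or $z_j=\alpha$ in the urn version. In both cases $E\log(1+z_j)\le\alpha$ and $z_j\ge\alpha\min(\xi_j,1)$. For small $\alpha$ we also have $\alpha\le\bar z:=Ez_j=\alpha+O(\alpha^2)$ and $Ez_j^2\le1$. Define

$$Z(s,t]=\sum_{k\ge1}\ \sum_{s=t_0<\dots<t_k=t}\ \prod_{i=1}^{k-1}z_{t_i}\prod_{i=1}^kL(t_{i-1},t_i],\qquad Z_n=Z_n(\alpha)=Z(0,n].$$

This is nondecreasing in $\alpha$, and $Z_n(0)=L(0,n]$.

Represent the spacings of the covariates as $\xi_j/(\xi_0+\dots+\xi_n)$, and put $\alpha'=\alpha n/(\xi_0+\dots+\xi_n)$. Under the prior, the numbers of split points in the spacings are independent Poisson variables with means $\alpha'\xi_j$. Summing over the set of occupied spacings shows that the predictive probability is

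$$Z_n(\alpha')\prod_{j=1}^{n-1}e^{-\alpha'\xi_j}\prod_{i=1}^np(Y_i),\tag{1}$$

and that for $s\ge0$,

$$E_Q(s^M\mid\mathcal F_n)=e^{(s-1)\alpha'(\xi_0+\xi_n)}\,\frac{Z_n(s\alpha')}{Z_n(\alpha')}.\tag{2}$$

In the urn version $\alpha'=\alpha$, the first product in (1) is $(1+\alpha)^{1-n}$, and the exponential factor in (2) is absent.

The array $\log(Z(s,t]z_t)$ is superadditive. It is integrable, with mean at most a constant times $t-s$, by Lemma 1(a) below. By Kingman's theorem [13], $n^{-1}\log Z_n$ converges almost surely to a constant $F(\alpha)$. For a sample of Poisson size, the rescaled covariates form a Poisson process with spacings $\xi_j$, and (1) holds with $\alpha'=\alpha$. Hence

$$\psi(\alpha)=-H(p)-\alpha+F(\alpha),\tag{3}$$

with $\log(1+\alpha)$ in place of the linear term for the urn.

### 2.2. *A single block.*

After an affine change of parameter, $\theta_0=0$ and $\mathcal I$ is the identity, so that $c=2\pi g(0)$. Assumption A gives a constant $K$ such that $|\theta|/K\le\|p_\theta-p\|\le K|\theta|$ on $\Theta$, where $\|\cdot\|$ is the maximum norm.

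From now on $T$ is a large parameter, and $o(1)$ refers to $T\to\infty$. Constants $C$ may depend on the model and on fixed numbers such as $\beta$.

For a block $I$ of length $\ell$, let $\hat p_I$ be the empirical distribution of its responses, and let $S(I)=\sum_{i\in I}\nabla\log p_\theta(Y_i)|_{\theta=0}$ be its score. Call $I$ *regular* (at level $T$) if $\|\hat p_I-p\|\le(3K+2)\sqrt{T/\ell}$. A regular block satisfies

$$|S(I)|\le C\sqrt{T\ell}.\tag{4}$$

Call $I$ *long* if $\ell\ge T^4$, and *short* otherwise. Put $a(I)=\log\ell$. Put $b(I)=|S(I)|^2/(2\ell)$ if $I$ is long, and $b(I)=0$ if $I$ is short.

LEMMA 1. *Let $B_\ell$ be the disk $|\theta|\le C_1\sqrt{T/\ell}$, where $C_1$ is a sufficiently large constant. The following hold uniformly in $\ell=|I|$.*

(a) *The block $I$ is irregular with probability at most $Ce^{-8T}$. Always $C^{-1}\ell^{-2}\le L(I)\le\max_\theta R_\theta(I)\le C^\ell$. If $I$ is regular, then $\max_\theta R_\theta(I)\le e^{CT}$.*

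(b) *If $I$ is long and regular, then*

$$L(I)=(c+o(1))\frac{e^{b(I)}}{\ell}\quad\text{and}\quad e^{b(I)}\le \frac{CT}{|B_\ell|}\int_{B_\ell}R_\theta(I)\,d\theta .$$

(c) *Always $E[L(I);\,I\text{ regular}]\le CT/\ell$. If $I$ is long and $0\le x<y$, then*

$$E[L(I);\,I\text{ regular},\ x\le b(I)\le y]\le\frac c\ell\,\{y-x+C(1+\sqrt y)\}.$$

*If also $y\le2T$, then*

$$E[L(I);\,I\text{ regular},\ x< b(I)< y]\ge\frac c\ell\,\{y-x-C(1+\sqrt y)\}.$$

PROOF. (a) The first assertion is Hoeffding's inequality. The lower bound on $L$ comes from integrating over $|\theta|\le1/(C\ell)$, and the upper bound holds because $p$ is positive. For the last assertion, write

$$\log R_\theta(I)=\ell\,\mathrm{KL}(\hat p_I\|p)-\ell\,\mathrm{KL}(\hat p_I\|p_\theta).\tag{5}$$

The first term is at most $C\ell\|\hat p_I-p\|^2\le CT$.

(b) By (5) and Pinsker's inequality, $R_\theta(I)\le e^{-\ell|\theta|^2/C}$ outside $B_\ell$. This region contributes $o(1/\ell)$ to $L(I)$. Inside $B_\ell$, Taylor's theorem and regularity give

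$$\log R_\theta(I)=\langle\theta,S(I)\rangle-\ell|\theta|^2/2+O(T^{3/2}\ell^{-1/2}).$$

By (4), $B_\ell$ contains the disk of radius $\sqrt{T/\ell}$ about $S(I)/\ell$. Hence $\int_{B_\ell}R_\theta\,d\theta=(2\pi+o(1))e^{b(I)}/\ell$, and both claims follow.

(c) For an event $A$ determined by the block, $E[L(I);A]=\int P_\theta(A)g(\theta)\,d\theta$, where $P_\theta$ makes the responses i.i.d. with law $p_\theta$. Outside $B_\ell$, Hoeffding's inequality gives $P_\theta\{I\text{ regular}\}\le 2e^{-\ell|\theta|^2/C}$, so this region contributes $O(1/\ell)$. The first claim follows.

Now let $I$ be long. Replacing $g$ by $g(0)$ on $B_\ell$ costs $o(1/\ell)$. For $\theta\in B_\ell$ and $v=\sqrt\ell\,\theta$, the vector $S(I)/\sqrt\ell$ has $P_\theta$-mean $v+o(1)$. Hoeffding's inequality therefore gives

$$\big|P_\theta\{|S(I)|\le r\sqrt\ell\}-\mathbf 1\{|v|\le r\}\big|\le Ce^{-(|v|-r)^2/C},$$

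and the same holds with strict inequalities. The right side has integral $O(1+r)$ over $v\in\mathbb R^2$, and the annulus $x\le|v|^2/2\le y$ has area $2\pi(y-x)$. This proves the upper bound. For the lower bound, integrate only over $|v|\le3\sqrt T$. This disk contains the annulus, and on it $P_\theta\{I\text{ irregular}\}\le Ce^{-8T}$. □

### 2.3. *The excess of a sequence of blocks.*

Let $(a_i,b_i)_{1\le i\le k}$ be pairs of nonnegative numbers. For a nonempty set $\mathcal S=\{i_1<\dots<i_m\}$ of indices, define

$$\Lambda_t(\mathcal S)=(t-a_{i_1})+\sum_{r=2}^m\Big(\max_{i_{r-1}\le i\le i_r}a_i-a_{i_r}\Big).$$

Informally, $e^{\Lambda_t(\mathcal S)}$ counts the distinguishable placements of the selected blocks in an interval of length $e^t$. Set $\Lambda_t(\varnothing)=0$, and define the *excess*

$$\mathcal E_t=\max_{\mathcal S}\Big\{\sum_{i\in\mathcal S}b_i-\Lambda_t(\mathcal S)\Big\}\ge0 .$$

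The empty sequence has excess zero. The excess is nonincreasing in $t$, and it changes by at most $3kh$ if every coordinate changes by at most $h$.

For blocks that start at the origin, define $\Lambda^*$ and $\mathcal E^*$ in the same way, with $\max_{i\le i_1}a_i$ in place of $t$. If all $a_i\le t$, the definitions give

$$\mathcal E_t(\text{any run of consecutive terms})\le\mathcal E^*,\qquad b_j\le\mathcal E^*+\max_{i\le j}a_i-a_j .\tag{6}$$

For $t,x\ge0$, let $v_k(t,x)$ be the Lebesgue measure of $\{(a,b)\in[0,t]^k\times[0,\infty)^k:\mathcal E_t\le x\}$, with $v_0=1$.

LEMMA 2. *The function $v_k$ is a homogeneous polynomial of degree $2k$. For $\omega\ge0$ with $\omega t<\pi/2$,*

$$\sum_{k\ge0}(2\omega^2)^kv_k(t,x)=\sec^2(\omega t)\exp\{2\omega x\tan(\omega t)\}.\tag{7}$$

*Moreover, $v_k(t,0)\ge(2t^2/\pi^2)^k$.*

PROOF. Suppose that the largest $a_i$ is $a_j=s$; ties have measure zero. If a nonempty $\mathcal S$ has parts $\mathcal S'$ and $\mathcal S''$ strictly to the left and right of $j$, then

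$$\Lambda_t(\mathcal S)=t-s+\Lambda_s(\mathcal S')+\Lambda_s(\mathcal S''),$$

whether or not $j\in\mathcal S$. Consequently

$$\mathcal E_t=\big(\mathcal E_s'+\mathcal E_s''+b_j-(t-s)\big)_+,$$

where the primes denote the sequences on either side of $j$. Put $y=x+t-s$. The values of $b_j$ for which $\mathcal E_t\le x$ have measure

$$(y-\mathcal E_s'-\mathcal E_s'')_+=\int_0^y\mathbf 1\{\mathcal E_s'\le w\}\mathbf 1\{\mathcal E_s''\le y-w\}\,dw.$$

Therefore

$$v_k(t,x)=\sum_{i+j=k-1}\int_0^t\!\!\int_0^{x+t-s}v_i(s,w)\,v_j(s,x+t-s-w)\,dw\,ds .$$

This recursion determines the $v_k$ and proves the first assertion. It is the coefficient form, in powers of $\lambda$, of the equation

$$\partial_t\Phi=\partial_x\Phi+\lambda\int_0^x\Phi(t,w)\Phi(t,x-w)\,dw,\qquad\Phi(0,x)=1 .$$

As in [8], $A(t)e^{B(t)x}$ is a solution when $A'=AB$ and $B'=\lambda A$. For $\lambda=2\omega^2$, take $A=\sec^2\omega t$ and $B=2\omega\tan\omega t$. This solution is analytic in $|\lambda|<\pi^2/(2t^2)$, and its Taylor coefficients obey the recursion. This proves (7).

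Finally, the expansion $\sec^2w=\sum_{j\in\mathbb Z}(w-(j+\frac12)\pi)^{-2}$ shows that for $k\ge1$ the coefficient of $w^{2k}$ in $\sec^2w$ is at least $2(2k+1)(2/\pi)^{2k+2}\ge(2/\pi)^{2k}$. □

### 2.4. *From weights to volumes.*

Define a measure on the quadrant by

$$\mu(A)=\sum_{\ell\ge1}E\big[L(0,\ell];\ (0,\ell]\text{ regular},\ (\log\ell,b(0,\ell])\in A\big].$$

Let $m_k(t,x)=\mu^{\otimes k}\{\text{all }a_i\le t,\ \mathcal E_t\le x\}$. Disjoint blocks are independent, so $m_k(t,x)$ is the expected sum of $\prod L(I_i)$ over the sequences of $k$ consecutive regular blocks that start at a given point and obey these constraints. From now on $h=T^{2/3}$.

LEMMA 3. *Uniformly in $k$, $x\ge0$ and $0\le t\le T$,*

$$m_k(t,x)\le(c+o(1))^kv_k(t+h,x+3kh).\tag{8}$$

*If also $t\ge h$, then*

$$\mu^{\otimes k}\{4\log T\le a_i\le t\text{ for all }i,\ \mathcal E_t\le3kh\}\ge(c-o(1))^kv_k(t-h,0).\tag{9}$$

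*If $\alpha T^2\to\beta\in(0,\beta_c)$, there is $\varrho<1$ such that for large $T$,*

$$\bar z^{\,k}m_k(t,x)\le C\varrho^ke^{Cx/T}.\tag{10}$$

PROOF. Divide the quadrant into squares of side $h$. By Lemma 1(c), the short blocks have total mass $O(T\log T)=o(h^2)$. Since $\sqrt T=o(h)$, and $\mu$ is carried by $b\le CT$, each closed square has mass at most $(c+o(1))h^2$. Each open square within $b\le2T$ receives mass at least $(c-o(1))h^2$ from long blocks.

A product of squares that meets the set defining $m_k(t,x)$ lies in the set defining $v_k(t+h,x+3kh)$. This gives (8). A product of squares that meets the set defining $v_k(t-h,0)$ satisfies $a_i\le t$, $b_i\le 2T$ and $\mathcal E_t\le3kh$ throughout. This gives (9).

For (10), note that $c\bar zT^2\to2u^2$, where $u=(\pi/2)\sqrt{\beta/\beta_c}$. Choose $u'\in(u,\pi/2)$ and apply (7) with $\omega=u'/(T+h)$. By (8), the left side of (10) is at most

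$$C\big((u/u')^2+o(1)\big)^ke^{C(x+3kh)/T},$$

and $h/T\to0$. □

### 2.5. *Which configurations occur under $P$.*

The first estimate says that configurations of substantial excess are absent from the data. For a single block it is a rough form of the multiscale bound of Dümbgen and Spokoiny [10].

PROPOSITION 4. *For large $T$ and each $y\ge0$, there is an event $G(y)$, determined by the responses and of probability at least $1-e^{-y}-Ce^{-6T}$, on which the following holds. Every block in $(0,e^T]$ is regular, and the blocks of every sequence $0=t_0<\dots<t_k\le e^T$ satisfy*

$$\mathcal E^*\le y+13k\log T .$$

The second estimate says that configurations of small excess obey a law of large numbers. Fix $k\ge0$ and $\sigma\in[h,T]$. Call a sequence $t_0<\dots<t_k$ an *admissible cluster* if its blocks are long and regular, have lengths at most $e^\sigma$, and satisfy $\mathcal E_\sigma\le3kh$. Let

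$$V_t=V_t(k,\sigma)=\sum\ \prod_{i=0}^kz_{t_i}\prod_{i=1}^kL(t_{i-1},t_i],$$

where the sum is over admissible clusters with $t_0=t$. In particular $V_t(0,\sigma)=z_t$. The sequence $V_t$ is stationary, and by (9),

$$EV_t\ge\alpha\,\big((c-o(1))\alpha\big)^kv_k(\sigma-h,0).\tag{11}$$

PROPOSITION 5. *Uniformly in $k\le\log^2T$, $\sigma\in[h,T]$, small $\alpha$ and integer intervals $W$,*

$$\operatorname{Var}\Big(\sum_{t\in W}V_t\Big)\le|W|\,e^{\sigma+o(T)}.$$

These propositions are proved in Appendices A and B.

## 3. Growth of the predictive probability.

The object of this section is to identify the length at which $\log Z_n$ starts to grow.

PROPOSITION 6. *Let $T\to\infty$ and $\alpha T^2\to\beta\in(0,\infty)$.*

(a) *If $\beta<\beta_c$, then for large $T$ and all $n$, $E\log^+Z_n\le CT(1+ne^{-T})$.*

(b) *If $\beta>\beta_c$, then $P\{\log Z_n\ge ne^{-T}/4\}\to1$, uniformly in $n\ge T^2e^T$.*

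We first deduce Theorems 2 and 1(b).

PROOF OF THEOREM 2. Fix $\beta$, put $T=\sqrt{\beta/\alpha}$ with $\alpha$ small, and let $n\to\infty$. Proposition 6 gives $F(\alpha)\le CTe^{-T}$ if $\beta<\beta_c$, and $F(\alpha)\ge e^{-T}/4$ if $\beta>\beta_c$. Thus $\sqrt\alpha\log F(\alpha)\to-\sqrt{\beta_c}$. Now use (3). □

PROOF OF THEOREM 1(b). Apply Proposition 6 with $T=r\log n$, for $r<1$ on either side of $\sqrt{\beta_c/\beta}$. Together with Markov's inequality, this gives

$$\log Z_n(\alpha)=n^{\gamma(\beta)+o_P(1)}.$$

Since $\alpha'/\alpha\to1$, $Z_n$ is monotone and $\gamma$ is continuous, it follows that $\log Z_n(s\alpha')=n^{\gamma(s\beta)+o_P(1)}$ for each fixed $s>\beta_c/\beta$.

For $s>1$, (2) bounds $Q(M\ge m\mid\mathcal F_n)$ by $(1+o_P(1))s^{-m}Z_n(s\alpha')/Z_n(\alpha')$. This tends to zero for $m=n^{\gamma+\varepsilon}$ if $s$ is close enough to 1. For $\beta_c/\beta<s<1$, the same expression bounds $Q(M\le m\mid\mathcal F_n)$. It tends to zero for $m=n^{\gamma-\varepsilon}$, because $\gamma(s\beta)<\gamma(\beta)$. □

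### 3.1. *Proof of Proposition 6(a).*

Let $N=\lfloor e^T\rfloor$, $r\le N$ and $G=G(2T)$. Apply Proposition 4 and (6), and drop the requirement that the block lengths sum to $r$. By (10),

$$E[Z_r;G]\le\sum_{k\ge1}\bar z^{\,k-1}m_k(T,2T+13k\log T)\le C/\alpha .\tag{12}$$

We pass to general $n$ by inserting split points, as in [6], Section 4.4. Let $\Gamma(s,t]\ge1$ be the maximum of $R_\theta(J)/L(J)$ over $\theta$ and over blocks $J\subset(s,t]$. For adjacent blocks, $L(I\cup J)\le L(I)\max_\theta R_\theta(J)$. Separating the partitions that are cut at $s$ from those that are not gives

$$Z_{s+r}\le Z_s\,(1+z_s)\,\Gamma(s,s+r]\,Z(s,s+r].\tag{13}$$

On $G$ we have $\Gamma(0,r]\le e^{CT}$, by Lemma 1(a). Always

$$\log^+(\Gamma(0,r]Z_r)\le CN+\sum_{j=1}^{N}\log(1+z_j).$$

The event $G^c$ is independent of the $z_j$ and has probability $O(e^{-2T})$. By (12) and Jensen's inequality, $E\log^+(\Gamma(0,r]Z_r)\le CT$. Iterating (13) over at most $1+n/N$ pieces completes the proof. □

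### 3.2. *Proof of Proposition 6(b).*

Choose $\delta\in(0,1)$ with $(1-\delta)^2\beta>\beta_c$. Take $\sigma=(1-\delta)T$, $k=\lfloor\log^2T\rfloor$ and $N=\lfloor e^T\rfloor$. By (11) and Lemma 2,

$$EV_t\ge\alpha\big((1-\delta)^2\beta/\beta_c-o(1)\big)^k\longrightarrow\infty .\tag{14}$$

Let $q=\lfloor n/(3N)\rfloor-1$. For $1\le j\le q$ put

$$U_j=z_{3jN+1}+\sum_{3jN<t\le3jN+N}V_t .$$

Every term of $U_j$ has all its cuts in $(3jN,3jN+2N]$. Choose one term for each $j$, and join the chosen sets of cuts to each other, and to $0$ and $n$, by single blocks. Different choices give different partitions of $(0,n]$.

For $0\le j\le q$, the $j$th joining block lies in $(3jN,3jN+6N]$ and has length at least $N$. Let $\lambda_j$ be the minimum of $L$ over all such blocks. Then

$$Z_n\ge\lambda_0\prod_{j=1}^qU_j\lambda_j .$$

By Lemma 1, $\lambda_j\ge1/(CN^2)$ always, and $\lambda_j\ge c/(7N)$ except with probability $Ce^{-6T}$. By Proposition 5 and Chebyshev's inequality, $U_j\ge N\,EV_t/2$ except with probability $e^{-\delta T/2}$.

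In view of (14), the variable $\Delta_j=(2-\log(U_j\lambda_j))_+$ vanishes outside these two exceptional events. Its $L^2$ norm is $O(T)$, because $U_j\ge z_{3jN+1}$. Hence $E\Delta_j\to0$ by the Cauchy–Schwarz inequality. With probability tending to one, uniformly in $n$, we then have $\sum_j\Delta_j\le q/2$. Since $q\ge T^2/4$, on this event

$$\log Z_n\ge2q-q/2-CT\ge q\ge ne^{-T}/4 .\qquad\square$$

## 4. Below the threshold.

In this section $T=\log n$ and $\alpha T^2\to\beta\in(0,\beta_c)$, so that $c\alpha T^2\to2u^2$. The leading contribution to the posterior probability of a jump comes from the two ends of the sample. Put $n_1=\lfloor n/T^3\rfloor$ and

$$A=\sum_{t=1}^{n_1}Z_tz_t,\qquad A'=\sum_{t=n-n_1}^{n-1}z_tZ(t,n].$$

These variables have the same law. Let $B$ be the contribution to $Z_n$ from partitions with a cut in $(n_1,n-n_1)$.

PROPOSITION 7. *In probability, $(T/\log T)A\to2u\tan u$. Moreover, $nB=O_P(T^{-2}\log^3T)$.*

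PROOF OF THEOREM 1(a). With probability tending to one, all blocks in $(0,n]$ are regular. Then (4) gives $b(s,t]=b(0,n]+o(1)$, uniformly in $0\le s\le n_1$ and $n-n_1\le t\le n$. By Lemma 1(b), $L(s,t]/L(0,n]\to1$ uniformly over these blocks, and $L(0,n]\ge c/(2n)$. Therefore

$$\frac{Z_n}{L(0,n]}-1=(1+o(1))(A+A'+AA')+\frac{B}{L(0,n]}=(4u\tan u+o_P(1))\frac{\log T}{T}.$$

By monotonicity in $\alpha$ and continuity of the limit in $\beta$, the same estimate holds for $Z_n(\alpha')$. Take $s=0$ in (2), and note that $\alpha'(\xi_0+\xi_n)=O_P(T^{-2})$. □

For the proof of Proposition 7, fix $\varepsilon\in(0,1)$. Let $G$ be the event that $G(\log T)$ occurs, that every short block $(0,\ell]$ is regular at level $\log T$, and that

$$b(0,\ell]\le(1+\varepsilon)\log T\qquad\text{for all }\ell\le n.\tag{15}$$

Then $P(G)\to1$, by Proposition 4, Lemma 1(a) and the law of the iterated logarithm. On $G$, every sequence of $k$ consecutive blocks in $(0,n]$ that starts at the origin has

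$$\mathcal E^*\le x_k:=14k\log T.$$

### 4.1. *Cuts away from the ends.*

Consider a partition into $k$ blocks that contributes to $B$. Its longest block has length at least $n/k$. Another block, on the other side of a cut in $(n_1,n-n_1)$, has length at least $n_1/k$. By (6), on $G$ both have $b\le Cx_k$, and the remaining blocks form at most three runs, each with $\mathcal E_T\le x_k$.

For either distinguished block, Lemma 1(c) gives

$$E[L;\ \text{regular},\ b\le Cx_k]\le Cx_k/\ell.$$

Indeed, the block is long if $k\le T$, and $x_k\ge T$ otherwise. The length of the longest block is determined by the other lengths. Summing over those lengths and over the two distinguished indices, and using (10) for the runs, we find

$$E[B;G]\le C\sum_{k\ge2}k^2\,\bar z\cdot\frac{kx_k}{n}\cdot x_k\Big(1+\log\frac{kn}{n_1}\Big)\cdot\varrho^{k-2}e^{Cx_k/T}\le\frac{C\log^3T}{nT^2}.$$

This proves the assertion about $B$.

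### 4.2. *The upper bound for $A$.*

A term of $A$ with $k$ blocks has $k$ factors $z$. Suppose first that its first block is not a longest one. By (6), on $G$ both the first block and a longest block have $b\le x_k$, and the others form at most two runs with $\mathcal E_T\le x_k$. Lemma 1(c) gives $\mu\{a\le T,\ b\le x_k\}\le CTx_k$. Hence these terms contribute to $E[A;G]$ at most

$$C\sum_{k\ge2}k(\bar zTx_k)^2\varrho^{k-2}e^{Cx_k/T}=O(T^{-2}\log^2T).$$

In the remaining terms, a first block of length $\ell$ is followed by $k\ge0$ blocks, none of them longer. On $G$ these satisfy $\mathcal E_{\log\ell}\le x_{k+1}$. By Lemma 1(c) at level $\log T$, short first blocks have total expected weight $O(\log^2T)$. By (10), they too contribute $O(T^{-2}\log^2T)$. By (15) and Lemma 1(c), long first blocks contribute at most

$$(1+\varepsilon+o(1))\,c\bar z\log T\sum_{\ell\le n}\frac1\ell\sum_{k\ge0}\bar z^{\,k}m_k(\log\ell,x_{k+1}).$$

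Write $\log\ell=sT$. By (8) and the homogeneity of $v_k$, the $k$th term of the inner sum is at most $(2u^2)^kv_k(s,0)+o(1)$, uniformly in $s\in[0,1]$. By (10), the terms have a common summable bound. Hence (7) shows that the inner sum is at most $\sec^2(us)+o(1)$, and

$$\limsup\frac T{\log T}E[A;G]\le(1+\varepsilon)\,2u^2\int_0^1\sec^2(us)\,ds=(1+\varepsilon)\,2u\tan u .\tag{16}$$

### 4.3. *The lower bound for $A$.*

Fix an integer $k_0$ and a small $\delta$ with $1/\delta$ an integer. For $2\le j\le1/\delta-2$, let $\mathcal R_j$ be the set of integers in $(e^{j\delta T},e^{(j+1)\delta T}]$. For $t\in\mathcal R_j$ put

$$\tilde V_t=\sum_{k=0}^{k_0}V_t(k,(j-1)\delta T).$$

All the clusters involved end before $n_1$, so

$$A\ge\sum_j\sum_{t\in\mathcal R_j}L(0,t]\,\tilde V_t.\tag{17}$$

Let $\nu_j\ge\alpha$ be the common mean of $\tilde V_t$ on $\mathcal R_j$. By (11),

$$\nu_j/\alpha\ge\sum_{k=0}^{k_0}(2u^2)^kv_k((j-1)\delta,0)-o(1).\tag{18}$$

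We first replace $\tilde V_t$ by its mean. Divide $\mathcal R_j$ into windows of lengths between $w$ and $2w$, where $w=\lceil e^{(j-1/2)\delta T}\rceil$. By (4), (15) and Lemma 1(b), on $G$ the function $L(0,t]$ varies by a factor $1+o(1)$ over each window and is at most $T^2/t$.

Call a window $W$ *poor* if $\sum_{t\in W}\tilde V_t<(1-1/T)|W|\nu_j$. By Proposition 5, this has probability at most $e^{-\delta T/3}$. The sum of $T^2/t$ over all poor windows therefore has expectation $o(1)$. It follows that, on $G$,

$$\sum_{t\in\mathcal R_j}L(0,t]\,\tilde V_t\ge(1-o(1))\,\nu_j\Big(\sum_{t\in\mathcal R_j}L(0,t]-o_P(1)\Big).\tag{19}$$

To bound the last sum, put

$$f_t=L(0,t]\,\mathbf 1\{(0,t]\text{ regular},\ b(0,t]\le\log T\}.$$

By Lemma 1, $Ef_t=(c+o(1))(\log T)/t$ and $f_t\le CT/t$, so $Ef_t^2\le CT(\log T)/t^2$. Since $f_t$ is symmetric in $Y_1,\dots,Y_t$, for $s\le t$ we have

$$\operatorname{Var}E(f_t\mid Y_1,\dots,Y_s)\le(s/t)\operatorname{Var}f_t .$$

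(In the Hoeffding decomposition, conditioning retains the fraction $\binom sr/\binom tr\le s/t$ of the variance of order $r\ge1$; compare [7].) Thus

$$\operatorname{Var}\sum_{t\in\mathcal R_j}f_t\le CT\log T\sum_{s\le t\le n}s^{-1/2}t^{-3/2}\le CT^2\log T .$$

The mean of this sum is $(c\delta+o(1))T\log T$. Hence $\sum_{\mathcal R_j}L(0,t]\ge(c\delta-o_P(1))T\log T$. Together with (17)–(19), this gives

$$\frac T{\log T}A\ge2u^2\sum_j\delta\sum_{k=0}^{k_0}(2u^2)^kv_k((j-1)\delta,0)-o_P(1).$$

By (7), the constant on the right tends to $2u\tan u$ as $k_0\to\infty$ and $\delta\to0$.

The nonnegative variables $(T/\log T)A$ are therefore at least $2u\tan u-o_P(1)$. Since (16) holds for every $\varepsilon$, and $P(G)\to1$, they converge in probability to $2u\tan u$. This completes the proof of Proposition 7. □

## APPENDIX A: PROOF OF PROPOSITION 4

All blocks considered here lie in $(0,e^T]$. By Lemma 1(a), they are all regular except with probability $Ce^{-6T}$.

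Call a block $J$ *standard* if its endpoints are multiples of some $2^j\ge|J|/(2T^4)$, with $j\ge0$. A block of length at most $2T^4$ is standard, and we call it its own *core*. For a block $I$ of length $\ell>2T^4$, choose $2^j\in[\ell/(2T^4),\ell/T^4]$, and define its core $J$ by moving both endpoints inward to the nearest multiples of $2^j$. Then $J$ is standard and long, and $|J|\ge\ell/2$.

If all blocks are regular, (4) applied to the two trimmed pieces gives $\sqrt{b(I)}\le\sqrt{b(J)}+CT^{-3/2}$. Since $b(J)\le CT$, in every case

$$b(I)\le b(J)+1.\tag{A.1}$$

For a block $J'$ to the left of $J$, let $d(J',J)$ be the distance from the left endpoint of $J'$ to the right endpoint of $J$. An interval of length $D\ge2^i$ contains at most $CT^8D/2^i$ standard blocks with lengths in $[2^i,2^{i+1})$. Sort the standard blocks to the right of $J'$ into $O(T^2)$ classes, according to the dyadic orders of $|J|$ and $d(J',J)$. This gives

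$$\sum_J\frac{|J|}{d(J',J)}\le CT^{10}.\tag{A.2}$$

Let $J_0$ be the empty interval at the origin, for which (A.2) also holds. Define

$$\Omega=\sum_{m\ge1}T^{-12m}\sum_{J_1,\dots,J_m}\ \prod_{r=1}^m\frac{|J_r|}{d(J_{r-1},J_r)}\,e^{b(J_r)}\mathbf 1\{J_r\text{ regular}\},$$

where the inner sum is over disjoint standard blocks in increasing order. Lemma 1(b) and (c) give $E[e^{b(J)};J\text{ regular}]\le CT$ for long blocks, and the bound is trivial for short ones. By independence and (A.2),

$$E\Omega\le\sum_{m\ge1}(C/T)^m\le1.$$

Let $G(y)$ be the event that all blocks are regular and $\Omega\le e^y$. By Markov's inequality it has the required probability.

On $G(y)$, take a sequence of $k$ consecutive blocks starting at the origin, with lengths $\ell_i$, and a set $\mathcal S=\{i_1<\dots<i_m\}$. Let $J_r$ be the core of block $i_r$, and put $i_0=1$. Then

$$d(J_{r-1},J_r)\le(i_r-i_{r-1}+1)\max_{i_{r-1}\le i\le i_r}\ell_i,\qquad\prod_r(i_r-i_{r-1}+1)\le2^k.$$

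Hence $\prod_r|J_r|/d(J_{r-1},J_r)\ge4^{-k}e^{-\Lambda^*(\mathcal S)}$. The corresponding term of $\Omega$ is at most $e^y$, so (A.1) gives

$$\sum_{i\in\mathcal S}b_i-\Lambda^*(\mathcal S)\le y+12m\log T+m+k\log4\le y+13k\log T .\qquad\square$$

## APPENDIX B: PROOF OF PROPOSITION 5

The case $k=0$ is immediate. For $k\ge1$, the variables $V_0$ and $V_t$ are independent when $|t|>ke^\sigma$. It therefore suffices to prove that

$$\sum_{|t|\le ke^\sigma}EV_0V_t\le T^{Ck}e^{\sigma+3kh},\tag{B.1}$$

because $k\log T+kh=o(T)$.

Fix two sequences of consecutive blocks, $I_1,\dots,I_k$ starting at $0$ and $J_1,\dots,J_k$ starting at $t$. Let their lengths $\ell_i$ and $\ell_j'$ lie in $[T^4,e^\sigma]$. Call $I_i$ and $J_j$ *partners* if they intersect and $T^{-2}\le\ell_i/\ell_j'\le T^2$. Let $\mathcal S$ be the set of $i$ for which $I_i$ has a partner. This set and $\Lambda_\sigma(\mathcal S)$ do not depend on the data.

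*The weight of a pair.* If the first sequence is admissible, then

$$\sum_{i\in\mathcal S}b(I_i)\le\Lambda_\sigma(\mathcal S)+3kh .\tag{B.2}$$

For the other blocks $I_i$, and for all the $J_j$, use Lemma 1(b) to bound $e^b$ by $CT$ times an average of likelihood ratios. For one observation,

$$E\frac{p_\theta(Y)p_{\theta'}(Y)}{p(Y)^2}=1+\sum_y\frac{(p_\theta(y)-p(y))(p_{\theta'}(y)-p(y))}{p(y)}\le e^{C|\theta||\theta'|}.$$

Hence for $\theta_i\in B_{\ell_i}$ and $\theta_j'\in B_{\ell_j'}$,

$$E\prod_{i\notin\mathcal S}R_{\theta_i}(I_i)\prod_jR_{\theta_j'}(J_j)\le\exp\Big\{CT\sum_{i\notin\mathcal S}\sum_j\frac{|I_i\cap J_j|}{\sqrt{\ell_i\ell_j'}}\Big\}\le e^{Ck}.$$

The last step holds because at most $2k$ pairs intersect, and each ratio is at most $1/T$ for blocks that are not partners.

The factors $z$ have joint expectation at most 1, since each occurs at most twice. Also $L\le Ce^b/\ell$ for long regular blocks. With (B.2), the contribution of the pair to (B.1) is thus at most

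$$T^{Ck}e^{\Lambda_\sigma(\mathcal S)+3kh}\prod_i\frac1{\ell_i}\prod_j\frac1{\ell_j'} .\tag{B.3}$$

*The number of pairs.* Fix the first sequence and the set $\mathcal S$. We claim that

$$\sum\prod_j\frac1{\ell_j'}\le T^{Ck}e^{\sigma-\Lambda_\sigma(\mathcal S)},\tag{B.4}$$

where the sum is over all second sequences, including their starting points, that produce $\mathcal S$. For $\mathcal S=\varnothing$ the sum is at most $(2ke^\sigma+1)(T+1)^k$, as required.

Let $\mathcal S=\{i_1<\dots<i_m\}$. At the cost of a factor $k^k$, fix for each $r$ the index $j_r$ of a partner of $I_{i_r}$. Necessarily $j_1\le\dots\le j_m$. Write $I_i=(t_{i-1},t_i]$, and let $q_r$ be the left endpoint of $J_{j_r}$. Then

$$t_{i_r-1}-T^2\ell_{i_r}<q_r<t_{i_r},\tag{B.5}$$

which allows at most $2T^2\ell_{i_r}$ values.

Parametrize the second sequence by $q_1$ and its lengths. At the cost of a factor $(T+1)^k$, regard the lengths as independent, with probabilities proportional to $1/\ell$ on $[1,e^\sigma]$. Each value $\ell$ then has probability at most $1/\ell$. The increments

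$$q_r-q_{r-1}=\sum_{j_{r-1}\le j<j_r}\ell_j'$$

involve disjoint sets of lengths.

For $r\ge2$ put $D_r=\max_{i_{r-1}\le i\le i_r}\ell_i$. Suppose that $D_r>T^5\ell_{i_r}$. Then the partner relations force

$$q_r-q_{r-1}\ge D_r/T^2.\tag{B.6}$$

To see this, suppose first that $D_r=\ell_{i_{r-1}}$. Then $\ell'_{j_{r-1}}\ge D_r/T^2>\ell'_{j_r}$, so $j_{r-1}<j_r$ and the increment is at least $\ell'_{j_{r-1}}$. Otherwise the maximum is attained strictly between $i_{r-1}$ and $i_r$, and (B.5) shows that the increment is at least $D_r-T^2\ell_{i_r}\ge D_r/2$.

By (B.6), one of the at most $k$ lengths in the increment is at least $D_r/(kT^2)$. Given $q_{r-1}$ and the other lengths in the increment, (B.5) leaves at most $2T^2\ell_{i_r}$ values for this one. So the conditional probability of (B.5) and (B.6), given $q_1,\dots,q_{r-1}$, is at most

$$k\cdot2T^2\ell_{i_r}\cdot\frac{kT^2}{D_r}\le\frac{T^5\ell_{i_r}}{D_r}.$$

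When $D_r\le T^5\ell_{i_r}$, the last expression is at least 1, and we impose no condition on the increment. Multiplying these bounds and summing over $q_1$ shows that the left side of (B.4) is at most

$$T^{Ck}\,\ell_{i_1}\prod_{r=2}^m\frac{\ell_{i_r}}{D_r}=T^{Ck}e^{\sigma-\Lambda_\sigma(\mathcal S)}.$$

This proves (B.4).

The factors involving $\Lambda_\sigma(\mathcal S)$ in (B.3) and (B.4) cancel. There are $2^k$ sets $\mathcal S$, and the sum of $\prod_i1/\ell_i$ over first sequences is at most $(T+1)^k$. This gives (B.1). □
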